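\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\su}{\mathrm{su}}
\newcommand{\re}{\operatorname{Re}}

\title[Exactness to all orders for Student's test]
      {Nonnormal parents for which Student's test is exact to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At the two-sided level $\alpha_0=2\{1-\Phi(\sqrt3)\}$, kurtosis has no
first-order effect on the size of Student's test. We ask whether, at a given
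level, one fixed nonnormal parent can have no effect at any order. At every
level up to $10\%$, apart from a sequence tending to zero, we construct a
$C^\infty$ symmetric unimodal nonnormal parent whose size error is $O(n^{-k})$
for every $k$. The levels $10\%$, $5\%$ and $1\%$ are covered. The parent has a
Pareto tail whose index is the largest real zero of an explicit entire function
depending on the level. This zero equals $4$ at $\alpha_0$ and lies between $4$
and $6$ at $5\%$. Conversely, at such levels above $10^{-9}$, every symmetric
nonnormal density with a moment of order greater than two and with the same
accuracy has a tail of exactly this order. At $5\%$ the size can in addition be
made exact for any finite set of sample sizes.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For a sample $X_1,\ldots,X_n$ from a law $F$ symmetric about zero, consider
\begin{equation}
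T_n=\frac{\sqrt n\,\bar X_n}{\{(n-1)^{-1}\sum_i(X_i-\bar X_n)^2\}^{1/2}},
\qquad
p_n^F(r)=\Pp_F\Bigl\{\Bigl(\sum_iX_i\Bigr)^2>r\sum_iX_i^2\Bigr\}.
\end{equation}
The test that rejects when $|T_n|>t$ has size $p_n^F(r)$ with
$r=nt^2/(n-1+t^2)$. Student's test at level $\alpha$ takes for $t$ the
two-sided critical value $t_{n-1,\alpha}$ of the normal parent, and then $r$
tends to $\rho_\alpha=\{\Phi^{-1}(1-\alpha/2)\}^2$. Let $\mathcal F$ be the
class of symmetric laws that have a density, variance one, and a finite
absolute moment of some order greater than two. Let $\mathcal F_{\su}$ be its
unimodal members. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-k})$
for every $k$.

The effect of the parent on the size is usually read from the Edgeworth
expansion \citep{chung1946,bhattacharyaGhosh1978,hall1987}. Under symmetry the
parent first enters through a multiple of $(r-3)\E X^4/n$, which disappears at
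the level
\begin{equation}
\alpha_0=2\{1-\Phi(\sqrt3)\}=0.0832\ldots.
\end{equation}
This boundary is central to the study of least favorable unimodal parents by
\citet{basu1995} and \citet{hendriks2006}. \citet{lenzi2026} examined the term
of order $n^{-2}$ that takes over there, and found a fixed smooth unimodal
parent whose tail exceeds the uniform tail $q_n(r)$ in a layer
$r=3+O(n^{-1})$. The $5\%$ level lies outside that layer. Two questions
suggest themselves. Does the cancellation at $r=3$ have a counterpart at other
levels? And can a fixed parent cancel every term, so that
\begin{equation}
\Pp_F\{|T_n|>t_{n-1,\alpha}\}=\alpha+O(n^{-\infty})
\label{eq:exact}
\end{equation}
although $F$ is not normal?

Matching finitely many normal moments gives any fixed order of accuracy, but
matching all of them gives the normal law. \citet{bondesson1983} characterized
normality, under moment assumptions, by the whole distribution of $T_n$ across
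sample sizes, whereas (\ref{eq:exact}) concerns one quantile. The closest
earlier work is on sets that determine the rate in the central limit theorem.
For ordinary standardized sums, \citet{hall1983} discovered that convergence at
a symmetric pair of points can be faster than uniform convergence; see also
\citet{hallWightwick1986}. \citet{hallWang2004} identified the leading error
term for Student's statistic and studied rate-determining sets for it. The
kernel $k_r$ below is the two-sided form of their leading term, and the
possibility of cancelling a leading term at isolated points goes back to Hall.
Those results concern the leading term, up to remainders of a fixed polynomial
order. Property (\ref{eq:exact}) requires control of all orders, including the
joint effect of any number of large observations.

Both questions have a positive answer. With $Y$ standard normal, we show that
\begin{equation}
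k_r(y):=\Pp\{(Y+y)^2>r(1+y^2)\}=\int e^{-uy^2}\,\kappa_r(du)
\label{eq:kernel}
\end{equation}
for an explicit signed measure $\kappa_r$, and we put
\begin{equation}
\Lambda_r(z)=\int u^{z/2}\,\kappa_r(du),
\qquad
\gamma_r=\max\{z\in\R:\Lambda_r(z)=0\}.
\label{eq:Lambda}
\end{equation}
An even moment of order $z$, or a Pareto tail of index $z$, first enters the
size through a multiple of $\Lambda_r(z)n^{1-z/2}$. The classical cancellation
is the identity $\gamma_3=4$. At most other levels $\gamma_r$ is not an even
integer, and the test is insensitive to a Pareto tail instead of a moment. Such
a tail leaves room to correct all later terms without losing positivity or
unimodality. This gives (\ref{eq:exact}), and a Mellin transform argument shows
that, at the usual levels, no other tail index can. At the $5\%$ level we prove
$4<\gamma_r<6$. A rough quadrature, not used in the proofs, gives
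$\gamma_r\approx5.35$.

Thus a nonnormal unimodal parent satisfies (\ref{eq:exact}) at $5\%$, while no
nonnormal parent in $\mathcal F$ with a finite sixth moment does. For the
uniform parent, $r=3$ is again a boundary. The asymptotic expansion of $q_n(r)$
at a single $r$ identifies the uniform law within $\mathcal F_{\su}$ when
$r>3$, and fails to do so when $2.7\le r<3$.

Section~\ref{sec:index} studies $\gamma_r$. Sections~\ref{sec:matching}
and~\ref{sec:necessity} contain the construction and its converse.
Section~\ref{sec:finite} adds exactness at finitely many sample sizes.

\section{One large observation and the critical index}\label{sec:index}

The function $k_r(y)$ is the limiting rejection probability when one
observation equals $y\sqrt n$. Throughout, $x=\sqrt r$. For $r>1$ put
$u(\zeta)=(1-\zeta)(r-\zeta^{-1})/2$ and
$\zeta_\vartheta=e^{i\vartheta}/x$, and define $\kappa_r$ by
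\begin{equation}
\begin{split}
\pi e^{r/2}\int\chi\,d\kappa_r
={}&\int_0^\pi
\re\Bigl(\frac{\zeta_\vartheta^{1/2}e^{r\zeta_\vartheta/2}}
{1-\zeta_\vartheta}\Bigr)\chi(u(\zeta_\vartheta))\,d\vartheta\\
&+\int_{1/x}^\infty\frac{e^{-rt/2}}{\sqrt t\,(1+t)}\,\chi(u(-t))\,dt.
\end{split}
\label{eq:kappa}
\end{equation}
In the first integral $u(\zeta_\vartheta)=(r+1)/2-x\cos\vartheta$ increases
from $(x-1)^2/2$ to $(x+1)^2/2$. In the second, $u(-t)$ increases from
$(x+1)^2/2$ to infinity. Hence $\kappa_r$ is supported away from zero and has
an exponential tail, so $\Lambda_r$ is entire.

\begin{lemma}[Laplace representation]
For $r>1$, the measure (\ref{eq:kappa}) satisfies (\ref{eq:kernel}).
\end{lemma}

\begin{proof}
The variable $(Y+y)^2-r(1+y^2)$ has moment generating function
\[
(1-2z)^{-1/2}\exp\Bigl\{\frac{zy^2}{1-2z}-zr(1+y^2)\Bigr\},
\qquad \re z<\tfrac12.
\]
Laplace inversion and the substitution $\zeta=1-2z$ give, for $1/x<c<1$,
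\[
k_r(y)=\frac{e^{-r/2}}{2\pi i}\int_{c-i\infty}^{c+i\infty}
\frac{\zeta^{-1/2}e^{r\zeta/2}}{1-\zeta}\,e^{-y^2u(\zeta)}\,d\zeta.
\]
The integrand is $O(|\zeta|^{-3/2})$ as $\zeta\to\infty$ in $\re\zeta\le c$.
Deform the line to the circle $|\zeta|=1/x$ together with the two sides of the
cut $(-\infty,-1/x]$. These give the two terms of (\ref{eq:kappa}).
\end{proof}

Since $(-1)^j\Lambda_r(2j)/j!$ is the coefficient of $y^{2j}$ in $k_r$, the
values at even integers are elementary. Appendix~\ref{app:coefficients} gives
$\Lambda_r(2)=0$ and
\begin{equation}
\begin{split}
\Lambda_r(4)&=\tfrac13x\phi(x)(3-r),\\
\Lambda_r(6)&=\tfrac2{15}x\phi(x)(15+5r-2r^2),\\
\Lambda_r(8)&=\tfrac1{70}x\phi(x)(315+245r+7r^2-11r^3),\\
\Lambda_r(10)&=\tfrac2{945}x\phi(x)(6615+5355r+1701r^2-117r^3-38r^4).
\end{split}
\label{eq:values}
\end{equation}

\begin{theorem}[critical index]\label{thm:index}
For every $r>1$ the largest real zero $\gamma_r\ge2$ exists.
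\begin{enumerate}
\item[(a)] If $r\le4\pi^2$, then $\Lambda_r$ has at most one zero in
$(2,\infty)$, counted with multiplicity. For $z>2$, $\Lambda_r(z)$ has the sign
of $z-\gamma_r$.
\item[(b)] One has $2<\gamma_r<4$ for $2.7\le r<3$, and $\gamma_3=4$. For
$r>3$, $\Lambda_r$ is negative on $(2,4]$ and $\gamma_r>4$.
\item[(c)] The set
$\mathcal E=\{r\ge2.7:\ r\in\N\text{ or }\gamma_r\in2\N\}$
is locally finite, and its least element is $3$.
\item[(d)] For $r=\rho_{.10},\rho_{.05},\rho_{.01}$, the index $\gamma_r$ lies
in $(2,4)$, $(4,6)$, $(8,10)$, respectively. None of these three points belongs
to $\mathcal E$.
\end{enumerate}
\end{theorem}

\begin{proof}
The measure $\kappa_r$ has a positive density beyond $(x+1)^2/2$. Therefore
$\Lambda_r(z)>0$ for all large real $z$, locally uniformly in $r$. Since
$\Lambda_r(2)=0$, the index $\gamma_r$ exists and is locally bounded.

The first weight in (\ref{eq:kappa}) has the sign of $\cos\Theta(\vartheta)$,
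where
\[
\Theta(\vartheta)=\frac x2\sin\vartheta+\Theta_0(\vartheta),
\qquad
\Theta_0(\vartheta)=\frac\vartheta2-\arg(1-\zeta_\vartheta).
\]
Here $\Theta_0'=(r-1)/\{2(r+1-2x\cos\vartheta)\}$ is positive and decreasing.
Thus $\Theta$ is strictly concave, with $\Theta(0)=0$, $\Theta(\pi)=\pi/2$ and
$\Theta'(\pi)<0$, so it crosses $\pi/2$ exactly once in $(0,\pi)$. If
$x\le2\pi$, then also $\Theta<x/2+\pi/2\le3\pi/2$. The density of $\kappa_r$
then has the sign pattern $+,-,+$.

It follows by Descartes' rule that $\Lambda_r$ has at most two real zeros.
Indeed, three zeros $z_i$ would make $\kappa_r$ orthogonal to the three
functions $u^{z_i/2}$, with logarithmic factors for repeated zeros. Some
nonzero combination of these vanishes at the two sign changes. By Rolle's
theorem these zeros are simple and there are no others, so the combination
cannot be orthogonal to $\kappa_r$. One of the zeros is $z=2$, and (a) follows.

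Appendix~\ref{app:coefficients} shows that $\Lambda_r$ is negative on $(2,4)$
when $r\ge3$, and negative just to the right of $2$ when $2.7\le r<3$. With (a)
and the value of $\Lambda_r(4)$, this proves (b). The appendix also shows that
$\Lambda_r(2j)/\{x\phi(x)\}$ is a nonzero polynomial in $r$ for each $j\ge2$.
Local boundedness of $\gamma_r$ then gives (c). Finally $\rho_{.10}$,
$\rho_{.05}$ and $\rho_{.01}$ lie in $(2.7,2.8)$, $(3.8,3.9)$ and
$(6.6,6.65)$. Part (d) follows from (a), (b) and the signs of
(\ref{eq:values}) on these intervals.
\end{proof}

\section{Matching to all orders at one level}\label{sec:matching}

Call a sequence $(r_n)$ \emph{admissible with limit $r$} if $r>1$ and $r_n$ has
a complete asymptotic expansion $r+d_1n^{-1}+d_2n^{-2}+\cdots$. Constant
sequences above one are admissible. So are Student's critical values, as noted
after Lemma~\ref{lem:expansion}.

\begin{theorem}[matching]\label{thm:matching}
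Let $G\in\mathcal F$ have moments of all orders. Let $(r_n)$ be admissible with
limit $r$, where $r\notin\N$ and $\gamma=\gamma_r\notin2\N$. Let $f_0$ be a
symmetric density whose even moments of order less than $\gamma$ agree with
those of $G$, and suppose that for some $a>0$
\[
f_0(y)=a|y|^{-\gamma-1}+O(|y|^{-\infty})\qquad(|y|\to\infty).
\]
For all $R,\delta>0$ there is an even $C^\infty$ function $h$, vanishing on
$[-R,R]$ and satisfying
\begin{equation}
|h(y)|+|yh'(y)|\le\delta|y|^{-\gamma-1},
\label{eq:hbound}
\end{equation}
such that $f_0+h$ is the density of a law $F\in\mathcal F$, is asymptotic to
$a|y|^{-\gamma-1}$, and
\begin{equation}
p_n^F(r_n)-p_n^G(r_n)=O(n^{-\infty}).
\label{eq:match}
\end{equation}
\end{theorem}

\begin{corollary}[fixed unimodal parent]\label{cor:parent}
\leavevmode
\begin{enumerate}
\item[(a)] If $0<\alpha\le0.1$ and $\rho_\alpha\notin\mathcal E$, then
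(\ref{eq:exact}) holds for a nonnormal $F\in\mathcal F_{\su}$ with a $C^\infty$
density. This includes $\alpha=0.10$, $0.05$ and $0.01$.
\item[(b)] If $2.7\le r<3$, then $p_n^F(r)-q_n(r)=O(n^{-\infty})$ for some
$F\in\mathcal F_{\su}$ with a $C^\infty$ density.
\end{enumerate}
\end{corollary}

The theorem changes $f_0$ only in the far tail, so the parent need not resemble
$G$. The proof occupies the rest of this section.

\subsection{Smoothing and replacement}

We work with functions on the half-plane $\{(s,v):v\ge0\}$. Let $\|\psi\|_m$ be
the supremum of the derivatives of $\psi$ of order at most $m$. Put
\begin{align*}
A_y\psi(s,v)&=\tfrac12\{\psi(s+y,v+y^2)+\psi(s-y,v+y^2)\},\\
F_n&=\int A_{y/\sqrt n}\,F(dy),
\qquad
P_t\psi(s,v)=\E\psi(s+\sqrt t\,Y,v+t).
\end{align*}
These operators commute and are contractions for every $\|\cdot\|_m$. With
$I_r=\one_{\{s^2>rv\}}$ and $\psi_r=P_1I_r$,
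\begin{equation}
\begin{gathered}
p_n^F(r)=F_n^nI_r(0),\qquad A_y\psi_r(0)=k_r(y),\\
P_tI_r(s,v)=\Phi(s-x\sqrt{t+v})+\Phi(-s-x\sqrt{t+v}).
\end{gathered}
\label{eq:operators}
\end{equation}
A family of operators $B$ is said to be $O(\varepsilon)$ if for every $m$ there
are $m'$ and $C$ with $\|B\psi\|_m\le C\varepsilon\|\psi\|_{m'}$. Taylor
expansion in $y$ defines constant-coefficient differential operators $D_j$,
with $D_0=1$ and $D_1=\frac12\partial_s^2+\partial_v$, such that for every
$q>0$
\begin{equation}
A_y-\sum_{2j<q}y^{2j}D_j=O(|y|^q)\qquad(y\in\R).
\label{eq:taylor}
\end{equation}
For $|y|>1$ this bound holds term by term. The generator of $P_t$ is $D_1$.

\begin{lemma}[smoothing]\label{lem:smoothing}
Let $F\in\mathcal F$ and let $K\subset(0,\infty)$ be compact. For $r\in K$ and
$n/3\le l\le n$, one can write $F_n^lI_r=\psi+\psi^*$ so that, uniformly,
$\|\psi\|_m=O(1)$ for each $m$ and $\|\psi^*\|_0=O(e^{-cn})$ for some $c>0$.
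\end{lemma}

\begin{proof}
The map $(y_1,y_2)\mapsto(y_1+y_2,y_1^2+y_2^2)$ has nonzero Jacobian almost
everywhere, so the sum of two copies of $(X,X^2)$ has a density. The density of
the sum of four copies is therefore bounded below by a nonzero nonnegative
continuous function. Its law can be written $\eta\mu+(1-\eta)\mu'$, where
$\eta>0$ and $\mu$ is a product of two smooth compactly supported densities,
the second supported in $(0,\infty)$.

Split the $l$ summands into blocks of four. Outside an event of probability
$O(e^{-cn})$, which gives $\psi^*$, at least $M=\lfloor\eta n/24\rfloor$ blocks
are drawn from $\mu$. Let $(\sqrt n\,S,nV)$ be the sum of $M$ draws from $\mu$.
Then $S$ and $V$ are independent, and $V$ is bounded below by a positive
constant. The characteristic function of the first factor of $\mu$ is at most
$(1+t^2)^{-c'}$ in modulus. By Fourier inversion, each derivative of the
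distribution function $\Psi$ of $S$ is bounded uniformly for large $n$. Hence
\[
\E I_r(s+S,v+V)
=\E\bigl\{1-\Psi(x\sqrt{v+V}-s)+\Psi(-x\sqrt{v+V}-s)\bigr\}
\]
is bounded in each norm. Averaging over the other summands preserves these
bounds and gives $\psi$.
\end{proof}

We use the expansion method of \citet{bergstrom1951}. Commuting operators $A$
and $B$ satisfy
\[
A^n=\sum_{j<J}\binom nj(A-B)^jB^{n-j}
+(A-B)^J\sum_{i=0}^{n-J}\binom{i+J-1}{J-1}B^iA^{n-J-i},
\]
and the coefficients in the last sum add to $\binom nJ$. Take $A=F_n$, and let
$B=B_n$ be either $P_{1/n}$ or $G_n$ with $G\in\mathcal F$. For large $n$, one
of the exponents $i$ and $n-J-i$ is at least $n/3$, so
Lemma~\ref{lem:smoothing} or (\ref{eq:operators}) applies to that factor. If
$F_n-B_n=O(n^{-q/2})$, it follows that, uniformly for $r\in K$,
\begin{equation}
p_n^F(r)=\sum_{j<J}\binom nj(F_n-B_n)^jB_n^{n-j}I_r(0)+O(n^{J(1-q/2)}).
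\label{eq:bergstrom}
\end{equation}

\subsection{The expansion for Pareto tails}

Fix $\gamma>2$ with $\gamma\notin2\N$, and put
\[
\Sigma=\{2+2j+l(\gamma-2):\ j,l=0,1,\ldots,\ j+l\ge1\},
\qquad
\Sigma'=\Sigma\setminus2\N.
\]
The set $\Sigma$ is locally finite, and the least element of $\Sigma'$ is
$\gamma$. The powers $n^{1-\sigma/2}$, $\sigma\in\Sigma$, include $n^{-1}$ and
are closed under multiplication.

An even function $f$ is \emph{of type $\Sigma$} if there are numbers
$\theta_\sigma$, $\sigma\in\Sigma'$, such that for every positive
$q\notin\Sigma'$ the function
\[
f_{[q]}(y)=f(y)-\sum_{\sigma\in\Sigma',\,\sigma<q}
\theta_\sigma|y|^{-\sigma-1}
\]
satisfies $\int|y|^q|f_{[q]}|\,dy<\infty$. For even $\sigma$, put
$\theta_\sigma=\int y^\sigma f_{[\sigma]}\,dy$. This is Hadamard's finite part
of the moment, as used in the distributional approach to asymptotic expansions
\citep{wong1989}. All the parameters $\theta_\sigma(f)$ are linear in $f$. A
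density with all moments is of type $\Sigma$, with $\theta_\sigma=0$ on
$\Sigma'$.

Define operators $L_\sigma$ and nonzero constants $c_\sigma$ by $L_{2j}=D_j$,
$c_{2j}=(-1)^j/j!$ and, for $\sigma\in\Sigma'$,
\[
L_\sigma=\int\Bigl(A_y-\sum_{2j<\sigma}y^{2j}D_j\Bigr)|y|^{-\sigma-1}\,dy,
\qquad c_\sigma=\Gamma(-\sigma/2).
\]
For $\sigma\in\Sigma'$, the integral of $e^{-uy^2}$ minus its Taylor terms of
degree less than $\sigma$, taken against $|y|^{-\sigma-1}dy$, is
$\Gamma(-\sigma/2)u^{\sigma/2}$. Thus (\ref{eq:kernel}) gives
\begin{equation}
L_\sigma\psi_r(0)=c_\sigma\Lambda_r(\sigma)\qquad(\sigma\in\Sigma).
\label{eq:linear}
\end{equation}

Because $r_n$ moves, the coefficients of the expansion must be differentiated
in $r$. This needs an argument, since $\partial_r\psi_r$ is unbounded along the
parabola $s^2=rv$, which several large observations can reach.

\begin{lemma}[smooth coefficients]\label{lem:smooth}
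Let $\sigma_1,\ldots,\sigma_d\in\Sigma'$ and let $D$ be a constant-coefficient
differential operator. Then $L_{\sigma_1}\cdots L_{\sigma_d}D\psi_r(0)$ is a
$C^\infty$ function of $r$ on $(0,\infty)\setminus\N$.
\end{lemma}

\begin{proof}
For a function $\chi$ on $\R$, let
\[
\ell_\sigma[\chi]=\int\Bigl\{\frac{\chi(y)+\chi(-y)}2
-\sum_{2j<\sigma}\frac{\chi^{(2j)}(0)}{(2j)!}y^{2j}\Bigr\}|y|^{-\sigma-1}\,dy,
\]
and let $\ell=\ell_{\sigma_1}\otimes\cdots\otimes\ell_{\sigma_d}$. By Taylor's
formula on $[-1,1]$, $\ell$ is a finite sum of integrals of derivatives against
finite signed measures. It is therefore continuous under bounded pointwise
convergence of all derivatives. Put $E_i=y_i\partial/\partial y_i$. Homogeneity
of $\ell_\sigma$ gives
\begin{equation}
\ell[E_i\chi]=\sigma_i\ell[\chi]\qquad(\chi\in C_c^\infty(\R^d)).
\label{eq:euler}
\end{equation}

Restrict $x$ to a compact interval on which $x^2\notin\N$. Write
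$\langle y\rangle=(1+|y|^2)^{1/2}$ and $\lambda=\sum_iy_i-x\langle y\rangle$.
Call $b(y,x)$ a symbol if
$\partial_x^l\partial_y^\beta b=O(\langle y\rangle^{-|\beta|})$ for all $l$ and
$\beta$. The quantity in the lemma is $\ell[(D\psi_r)(\sum_iy_i,|y|^2)]$. By
(\ref{eq:operators}) and the invariance of $\ell$ under $y\mapsto-y$, it is a
finite sum of terms $\ell[\Psi(\lambda)b]$, where $b$ is a symbol and $\Psi$ is
$\Phi$ or one of its derivatives. Such terms are continuous in $x$. It suffices
to show that their derivatives are again sums of such terms.

With $e=y/|y|$, we have $E_i\lambda=|y|\{e_i(1-xe_i)+o(1)\}$ as
$|y|\to\infty$. If all the numbers $e_i(1-xe_i)$ vanished, each $e_i$ would be
$0$ or $1/x$, and $|e|=1$ would force $x^2\in\N$. Hence
$\sum_i(E_i\lambda)^2\ge c|y|^2$ for large $|y|$. Let $b_i$ be
$-\langle y\rangle E_i\lambda/\sum_l(E_l\lambda)^2$, cut off smoothly to that
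region. These are symbols, and
\[
\partial_x\lambda=-\langle y\rangle=b_0+\sum_{i=1}^db_iE_i\lambda,
\]
where $b_0$ is smooth with compact support in $y$. If $b$ has compact support,
(\ref{eq:euler}) gives
\begin{equation}
\frac d{dx}\ell[\Psi(\lambda)b]
=\ell[\Psi'(\lambda)b_0b]
+\ell\Bigl[\Psi(\lambda)\Bigl\{\partial_xb
+\sum_{i=1}^d(\sigma_i-E_i)(b_ib)\Bigr\}\Bigr].
\label{eq:derivative}
\end{equation}
For a general symbol, apply this to $b\,\chi(y/R)$, where $\chi\in C_c^\infty$
equals one near zero. Integrate in $x$ and let $R\to\infty$. The symbol bounds
are uniform in $R$, so all $y$-derivatives converge boundedly and
(\ref{eq:derivative}) persists. Its right side has the required form.
\end{proof}

\begin{lemma}[triangular expansion]\label{lem:expansion}
Let $(r_n)$ be admissible with limit $r\notin\N$. If $F\in\mathcal F$ has a
density of type $\Sigma$, then there is a complete asymptotic expansion
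\begin{equation}
p_n^F(r_n)\sim2\Phi(-x)+\sum_{\sigma\in\Sigma}
\{c_\sigma\Lambda_r(\sigma)\theta_\sigma+Q_\sigma\}\,n^{1-\sigma/2}.
\label{eq:expansion}
\end{equation}
Here $Q_\sigma$ is a polynomial in the parameters $\theta_{\sigma'}$ with
$\sigma'<\sigma$, whose coefficients depend only on $\Sigma$ and $(r_n)$.
\end{lemma}

\begin{proof}
Let $q>2$, $q\notin\Sigma$. We have the identity
\begin{equation}
F_n-1-\frac{D_1}n
-\sum_{\sigma\in\Sigma,\,\sigma<q}\frac{\theta_\sigma L_\sigma}{n^{\sigma/2}}
=\int\Bigl(A_{y/\sqrt n}-\sum_{2j<q}\frac{y^{2j}}{n^j}D_j\Bigr)f_{[q]}(y)\,dy.
\label{eq:onestep}
\end{equation}
To verify it, multiply out the integrand. Group the cross term indexed by
$(j,\sigma)$ with the integral defining $\theta_{2j}$ when $\sigma<2j$, and
with the integral defining $L_\sigma$ when $2j<\sigma$. By (\ref{eq:taylor}),
the right side of (\ref{eq:onestep}) is $O(n^{-q/2})$. Consequently
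\[
n(F_n-P_{1/n})\sim\sum_{\sigma\in\Sigma}\theta_\sigma n^{1-\sigma/2}L_\sigma
-\sum_{i\ge2}\frac{n^{1-i}}{i!}D_1^i.
\]
Also $P_{1/n}^{n-j}I_\rho\sim\sum_i(-j/n)^iD_1^i\psi_\rho/i!$ in each norm,
locally uniformly in $\rho>0$.

Insert both expansions in (\ref{eq:bergstrom}), with $B_n=P_{1/n}$ and $J$
arbitrarily large. This expands $p_n^F(\rho)$ in the powers $n^{1-\sigma/2}$,
locally uniformly in $\rho$. The coefficients are polynomials in the parameters
and, by Lemma~\ref{lem:smooth}, are smooth near $\rho=r$. We may therefore put
$\rho=r_n$ and expand again. The parameter $\theta_\sigma$ first occurs in the
term $j=1$, as $\theta_\sigma n^{1-\sigma/2}L_\sigma\psi_r(0)$. Every other
occurrence carries a further negative power of $n$. Now (\ref{eq:linear}) gives
(\ref{eq:expansion}).
\end{proof}

If $G$ has all moments, only differential operators occur in this proof. Then
$p_n^G(\rho)$ has an expansion in integer powers of $n^{-1}$, with coefficients
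smooth on $(0,\infty)$. The leading coefficient has nonzero derivative, so the
expansion can be inverted. Solutions of $p_n^G(r_n)=\alpha$ thus form an
admissible sequence with limit $\rho_\alpha$ whenever $\rho_\alpha>1$.

\subsection{Proof of the matching theorem}

Form $\Sigma$ with $\gamma=\gamma_r$, and list its elements from $\gamma$
onward as $\gamma=\sigma_0<\sigma_1<\cdots$. We first choose target parameters
$\theta_\sigma^*$. For $\sigma<\gamma$ take the moments of $G$, and put
$\theta_\gamma^*=a$. Since $\Lambda_r(\gamma)=0$, the coefficients in
(\ref{eq:expansion}) agree with those of $G$ for all $\sigma\le\gamma$. Since
$\gamma$ is the largest real zero, $\Lambda_r(\sigma_i)\ne0$ for $i\ge1$. We
can therefore solve successively for $\theta_{\sigma_i}^*$ so that all later
coefficients agree too. Any $F\in\mathcal F$ of type $\Sigma$ with these
parameters satisfies (\ref{eq:match}).

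The targets are realized by a variant of Borel's cutoff construction. For each
$\sigma\in\Sigma$ choose an even $C^\infty$ function $\omega_\sigma$ that
vanishes on $[-1,1]$ and satisfies $\int y^{2j}\omega_\sigma\,dy=0$ for
$0\le2j<\sigma$, and such that
\[
\begin{cases}
\omega_\sigma(y)=|y|^{-\sigma-1}\text{ for }|y|\ge2,
&\sigma\in\Sigma',\\
\omega_\sigma(y)=0\text{ for }|y|\ge2
\text{ and }\int y^\sigma\omega_\sigma\,dy=1,
&\sigma\text{ even}.
\end{cases}
\]
The finitely many moment conditions can be met by adjustment on $1<|y|<2$. For
every $\tau>0$, the function $\tau^{-\sigma-1}\omega_\sigma(y/\tau)$ has zero
mass and zero second moment. Its parameter of order $\sigma$ is one, and its
parameters of lower order vanish. It is supported in $|y|\ge\tau$, and both it
and $y$ times its derivative are bounded by $C_\sigma|y|^{-\sigma-1}$, with
$C_\sigma$ independent of $\tau$.

The density $f_0$ has the target parameters through order $\sigma_0$. Given
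$f_{i-1}$, put $f_i=f_{i-1}+h_i$, where
\[
h_i(y)=\{\theta_{\sigma_i}^*-\theta_{\sigma_i}(f_{i-1})\}\,
\tau_i^{-\sigma_i-1}\omega_{\sigma_i}(y/\tau_i).
\]
Then $f_i$ has the target parameters through order $\sigma_i$. Choose
$\tau_i\ge R+i$ so large that
\begin{equation}
|h_i(y)|+|yh_i'(y)|\le2^{-i}\delta|y|^{-\sigma_{i-1}-1}.
\label{eq:hi}
\end{equation}
The sum $h=\sum_{i\ge1}h_i$ is locally finite, satisfies (\ref{eq:hbound}), and
is $O(|y|^{-\sigma_1-1})$. Given $q$, take $I$ with $\sigma_I>q$. By
(\ref{eq:hi}), $\sum_{i>I}|h_i|$ has a finite moment of order $q$. By dominated
convergence, the even moments of $\sum_{i>I}h_i$ vanish up to that order. Thus
$f_0+h$ is of type $\Sigma$, with mass one, variance one and parameters
$\theta_\sigma^*$. It is nonnegative if $R$ is large and $\delta<a/2$, which we
may assume.
\qed

\begin{proof}[Proof of Corollary~\ref{cor:parent}]
Take $G$ normal in (a) and uniform in (b). Theorem~\ref{thm:index} gives the
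hypotheses on $r$ and $\gamma$. Let $f_0=\phi+\varepsilon\omega_\gamma$. It has
the required moments; in (b) only the variance is involved, because
$\gamma<4$. For small $\varepsilon>0$ we have $f_0'<0$ on $(0,2]$, while
$f_0'(y)\le-\varepsilon(\gamma+1)y^{-\gamma-2}$ for $y\ge2$. Apply the theorem
with $R=2$ and $\delta=\varepsilon$. By (\ref{eq:hbound}), $f_0+h$ is still
strictly decreasing on $(0,\infty)$.
\end{proof}

\section{Necessity of the tail index}\label{sec:necessity}

Let $F,G\in\mathcal F$, where $G$ has all moments. Let $\nu$ be the supremum of
those $q$ for which $\E_F|X|^q<\infty$ and the even moments of $F$ and $G$ of
order less than $q$ agree. Thus $\nu>2$ is the first order at which the moments
of $F$ either diverge or depart from those of $G$. If $G$ is normal or uniform,
it is determined by its moments, so $\nu=\infty$ only for $F=G$. No regularity
of the tail of $F$ is assumed in this section.

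\begin{theorem}[rate at one level]\label{thm:rate}
Suppose $\nu<\infty$. Let $(r_n)$ be admissible with limit $r$, and put
$\Delta_n=p_n^F(r_n)-p_n^G(r_n)$. Then
\begin{equation}
\Delta_n=O(n^{1-q/2})
\label{eq:rate}
\end{equation}
for every $q<\nu$. If (\ref{eq:rate}) holds for some $q>\nu$, then
$\Lambda_r(\nu)=0$. If moreover this zero is simple and $\nu\notin2\N$, then
\begin{equation}
0<\liminf_{y\to\infty}y^\nu\Pp_F\{|X|>y\}
\le\limsup_{y\to\infty}y^\nu\Pp_F\{|X|>y\}<\infty.
\label{eq:tail}
\end{equation}
\end{theorem}

\begin{proof}
Let $2<q<\nu$. By (\ref{eq:taylor}), $F_n-G_n=O(n^{-q/2})$. Formula
(\ref{eq:bergstrom}) with $B_n=G_n$ and $J=1$ gives (\ref{eq:rate}). With $J=2$
it gives
\[
\Delta_n=n(F_n-G_n)G_n^{n-1}I_{r_n}(0)+O(n^{2-q}).
\]
Since $G_n-P_{1/n}=O(n^{-2})$, telescoping and Lemma~\ref{lem:smoothing} show
that $G_n^{n-1}I_{r_n}-\psi_{r_n}$ is $O(n^{-1})$ in each norm, apart from a
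function that is uniformly exponentially small. Since $r>1$, each
$y$-derivative of $k_{r_n}-k_r$ is $O(n^{-1})$ uniformly on $\R$. Moreover, as
in (\ref{eq:taylor}), an even function $\chi$ with bounded derivatives
satisfies
\begin{equation}
\int\chi(y/\sqrt t)\,(F-G)(dy)=O(t^{-q/2}),
\label{eq:even}
\end{equation}
with a constant proportional to a bound on finitely many derivatives. Hence
\begin{equation}
\Delta_n=nV(n)+O(n^{2-q}+n^{-q/2}),
\qquad
V(t)=\int k_r(y/\sqrt t)\,(F-G)(dy).
\label{eq:leading}
\end{equation}
Applying (\ref{eq:even}) to $yk_r'(y)$ gives $V'(t)=O(t^{-1-q/2})$.

Suppose now that (\ref{eq:rate}) holds for some exponent greater than $\nu$.
Take $q$ close to $\nu$ in (\ref{eq:leading}), and use the bound on $V'$
between integers. This gives $V(t)=O(t^{-(\nu+\eta)/2})$ as $t\to\infty$, for
some $\eta>0$. As $V$ is bounded,
$\widehat V(z)=\int_0^\infty V(t)t^{z/2-1}dt$ is analytic for
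$0<\re z<\nu+\eta$. Write
\[
V(t)=\iint(e^{-uy^2/t}-1)\,\kappa_r(du)\,(F-G)(dy).
\]
For $0<\re z<2$, Fubini's theorem yields
\begin{equation}
\Lambda_r(z)\{\E_F|X|^z-\E_G|X|^z\}=\frac{\widehat V(z)}{\Gamma(-z/2)}.
\label{eq:mellin}
\end{equation}
The right side is analytic for $0<\re z<\nu+\eta$ and vanishes at the even
integers in that strip.

If $F$ has a moment of order greater than $\nu$, then $\nu$ is an even integer
at which the two moments differ. Continuing (\ref{eq:mellin}) to $z=\nu$ gives
$\Lambda_r(\nu)=0$. Otherwise $\nu$ is the abscissa of convergence of
$\E_F|X|^z$. By Landau's theorem, the Laplace transform of a positive measure
is singular at the real point of its line of convergence
\citep[Chapter~II]{widder1941}. If $\Lambda_r(\nu)$ were nonzero,
(\ref{eq:mellin}) would continue $\E_F|X|^z$ analytically across $\nu$. So
$\Lambda_r(\nu)=0$ in this case too.

Finally let the zero be simple and $\nu\notin2\N$. We are then in the second
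case, and $\E_F|X|^z$ has a simple pole at $\nu$. We follow the usual proof of
the Wiener--Ikehara theorem, with a fixed bandwidth. Put
$H(t)=e^{\nu t}\Pp_F\{|X|>e^t\}\one_{\{t\ge0\}}$. For some $c>0$, the Laplace
transform of $H-c\one_{[0,\infty)}$ extends analytically to a disc
$|\zeta|<2b$. Let $W$ be the Fej\'er probability density whose Fourier
transform is supported in $[-b,b]$. Apply Fourier inversion to the convolution
of $W$ with $e^{-\varepsilon t}(H-c\one_{[0,\infty)})$, and let
$\varepsilon\downarrow0$. Monotone convergence and the Riemann--Lebesgue lemma
give
\[
(H*W)(t)\longrightarrow c\qquad(t\to\infty).
\]
Also $H(t')\ge e^{-\nu(t-t')}H(t)$ for $0\le t'\le t$. Thus
$H(t)\int_0^1e^{-\nu s}W(s)\,ds\le(H*W)(t)$ for $t\ge1$, and $H$ is bounded.
Choose $L$ with $(\sup H)\int_{|s|>L}W<c/4$. For large $t$, $H$ exceeds $c/2$
somewhere in $[t-L,t+L]$, whence $H(t-L)\ge e^{-2\nu L}c/2$. This proves
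(\ref{eq:tail}).
\end{proof}

\begin{corollary}[normal and uniform parents]\label{cor:rigid}
\leavevmode
\begin{enumerate}
\item[(a)] Let $10^{-9}\le\alpha\le0.1$ and $r=\rho_\alpha\notin\mathcal E$.
Every nonnormal $F\in\mathcal F$ satisfying (\ref{eq:exact}) has the normal
even moments of order less than $\gamma_r$, and
$\Pp_F\{|X|>y\}\asymp y^{-\gamma_r}$ as $y\to\infty$.
\item[(b)] A law in $\mathcal F$ is normal if it satisfies (\ref{eq:exact}) at
$5\%$ and has a finite sixth moment. It is also normal if it satisfies
(\ref{eq:exact}) at two of the levels $10\%$, $5\%$ and $1\%$.
\item[(c)] If $r>3$, $F\in\mathcal F_{\su}$ and
$p_n^F(r)-q_n(r)=O(n^{-1-\eta})$ for some $\eta>0$, then $F$ is uniform.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $2\Phi(-2\pi)<10^{-9}$, Theorem~\ref{thm:index}(a) applies in (a). Thus
$\gamma_r$ is the only zero in $(2,\infty)$ and is simple, and
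Theorem~\ref{thm:rate} gives $\nu=\gamma_r$ and (\ref{eq:tail}). Part (b)
follows from (a) and Theorem~\ref{thm:index}(d). For (c), write $X$ in
Khintchine's form as a scale mixture of uniforms. Jensen's inequality gives
$\E X^4>9/5$ unless $F$ is uniform. A nonuniform $F$ therefore has
$2<\nu\le4$, and $\Lambda_r(\nu)\ne0$ by Theorem~\ref{thm:index}(b).
\end{proof}

\begin{remark}[the excluded levels]
Existence is left undecided when $\rho_\alpha\in\mathcal E$, and in particular
at $\alpha_0$. There the free parameter is the fourth moment, and the
construction has no Pareto tail in which to place its corrections.
Theorem~\ref{thm:rate} shows that a nonnormal solution in $\mathcal F$ at
$\alpha_0$ would have $\nu=4$.
\end{remark}

\section{Exact size in finitely many dimensions}\label{sec:finite}

Adding a Schwartz function with vanishing moments changes no parameter
$\theta_\sigma$. This freedom can be used to remove the error in small samples.

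\begin{theorem}[the five percent test]
For every $N\ge2$ there is a nonnormal $F\in\mathcal F_{\su}$ with a $C^\infty$
density such that Student's test at level $0.05$ has size exactly $0.05$ for
$2\le n\le N$, and size $0.05+O(n^{-\infty})$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Write $t_m=t_{m,.05}$ and $m=n-1$. Let $K_n(y)$ be the rejection probability
when $X_1=y$ and the other observations are standard normal. A sample vector
makes the angle $\arctan(|T_n|/\sqrt m)$ with the hyperplane of zero sums, and
$T_n=1$ on the first coordinate axis. Hence the open set of $z\in\R^m$ for
which $(1,z)$ is rejected has distance
\[
b_m=\tan\Bigl(\arctan\frac{t_m}{\sqrt m}-\arctan\frac1{\sqrt m}\Bigr)
=\frac{(t_m-1)\sqrt m}{m+t_m}
\]
from the origin. The Gaussian large-deviation estimate for dilates of an open
set gives $\log K_n(y)\sim-b_m^2y^2/2$ as $|y|\to\infty$.

The values $t_1\approx12.706$, $t_2\approx4.303$ and $t_3\approx3.182$ give
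$b_1>0.8>b_2>0.7>b_3$. The critical values decrease in $m$ \citep{ghosh1973},
and $t_4<3$. The function $(t-1)\sqrt m/(m+t)$ increases in $t$, and decreases
strictly in $m$ for $m\ge t>1$. Therefore $b_{m+1}<b_m$ for $m\ge3$ as well.
The even integrable functions $K_2,\ldots,K_N$ are thus linearly independent.

A nonzero combination of them cannot annihilate all even Schwartz functions
whose Fourier transforms vanish near zero, because its own Fourier transform is
continuous. Hence there are even Schwartz functions $\chi_2,\ldots,\chi_N$,
with all moments zero, such that $n\int K_n\chi_j\,dy=\one_{\{n=j\}}$ for
$2\le n\le N$.

Write the density from the proof of Corollary~\ref{cor:parent} as
$\phi+\varepsilon g_\varepsilon$. Uniformly in $\varepsilon$, we have
$\int|g_\varepsilon|\le C$, $g_\varepsilon=\omega_\gamma$ on $[-2,2]$, and
$g_\varepsilon'(y)\le-\gamma y^{-\gamma-2}$ for $y\ge2$. For $\eta$ in the cube
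$\max_j|\eta_j|\le NC+1$, put
\[
f_\eta=\phi+\varepsilon\Bigl(g_\varepsilon+\sum_{j=2}^N\eta_j\chi_j\Bigr).
\]
The derivative of the bracket is negative beyond a point independent of
$\varepsilon$ and $\eta$, and is uniformly $O(y)$ up to that point. Since
$\phi'=-y\phi$, for small $\varepsilon$ every $f_\eta$ decreases strictly to
zero on $(0,\infty)$. It is therefore a density in $\mathcal F_{\su}$. Its
parameters $\theta_\sigma$ do not depend on $\eta$, so it satisfies
(\ref{eq:exact}) by Lemma~\ref{lem:expansion}.

Let $e_n(\eta)$ be the size under $f_\eta$ minus $0.05$. Expanding the product
density gives, uniformly on the cube,
\[
e_n(\eta)=\varepsilon\Bigl(\eta_n+n\int K_ng_\varepsilon\,dy\Bigr)
+O(\varepsilon^2)\qquad(2\le n\le N).
\]
For a small fixed $\varepsilon$, the continuous map
$\eta\mapsto(\eta_n-e_n(\eta)/\varepsilon)_{n=2}^N$ sends the cube into itself.
At a Brouwer fixed point all these errors vanish.
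\end{proof}

The parent depends on $N$. We do not know whether a nonnormal parent can have
size exactly $0.05$ for every $n$.

\appendix

\section{Coefficient calculations}\label{app:coefficients}

Put $w=y^2$ and $\xi^2=rw(1+w)$. Differentiating
$k_r=\Phi(y-x\sqrt{1+w})+\Phi(-y-x\sqrt{1+w})$ gives
\begin{equation}
\frac{dk_r}{dw}=-x\phi(x)\,wg(w),
\qquad
g(w)=\frac{e^{-(r+1)w/2}}{\sqrt{1+w}}\,E(w),
\label{eq:g}
\end{equation}
where
\[
E(w)=\frac{\sinh\xi}\xi\cdot\frac{\xi\coth\xi-1-w}w
=\sum_{j\ge0}\frac{\xi^{2j}}{(2j+1)!}\Bigl\{\frac{r(1+w)}{2j+3}-1\Bigr\}.
\]
Therefore $\Lambda_r(2)=0$ and
\[
\Lambda_r(2j)=(-1)^{j+1}(j-1)\,x\phi(x)\,g^{(j-2)}(0)\qquad(j\ge2).
\]
Each derivative $g^{(j-2)}(0)$ is a polynomial in $r$. It is nonzero at $r=0$,
where $g=-e^{-w/2}(1+w)^{-1/2}$. The first four Taylor coefficients of $E$ are
\[
\frac r3-1,\qquad
\frac{r^2}{30}+\frac r6,\qquad
\frac{r^3}{840}+\frac{7r^2}{120}-\frac r6,\qquad
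\frac{r^4}{45360}+\frac{17r^3}{5040}+\frac{r^2}{60}.
\]
Multiplication by $\exp\{-(r/2+1)w+w^2/4-w^3/6+\cdots\}$ gives
(\ref{eq:values}).

Since $\Lambda_r(2)=0$, we have $dk_r/dw=-\int u(e^{-uw}-1)\,\kappa_r(du)$.
Integration against $w^{-z/2}dw$ gives
\begin{equation}
\Gamma(1-z/2)\Lambda_r(z)=x\phi(x)\int_0^\infty g(w)w^{1-z/2}\,dw
\qquad(2<z<4),
\label{eq:strip}
\end{equation}
and the gamma factor is negative. From $\sinh\xi/\xi\le e^{\xi^2/6}$ we get
$(\xi\coth\xi)^2=\xi^2+\xi^2/\sinh^2\xi\ge1+2\xi^2/3$. Hence
\begin{equation}
\frac{\xi\coth\xi-1-w}w
\ge\frac{(2r/3)(1+w)-2-w}{\sqrt{1+2\xi^2/3}+1+w}.
\label{eq:coth}
\end{equation}
If $r\ge3$, the right side is positive for $w>0$, so $\Lambda_r<0$ on $(2,4)$.

Let $2.7\le r<3$. The numerator in (\ref{eq:coth}) is at least
$\frac45(w-\frac14)$, and the denominator lies between $2$ and $\frac52e^w$.
The remaining factor of $g$ is $e^{-(r+1)w/2}(1+w)^{-1/2}\sinh\xi/\xi$. It is
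at most one for $w\le1/4$. It is at least $e^{-2w}$ for $w\ge1/4$, since then
$1+\xi^2/6\ge1+w/2\ge\sqrt{1+w}$. Thus
\[
\begin{split}
\int_0^\infty g(w)\,dw
&\ge-\frac25\int_0^{1/4}\Bigl(\frac14-w\Bigr)dw
+\frac8{25}\int_{1/4}^\infty\Bigl(w-\frac14\Bigr)e^{-3w}\,dw\\
&=-\frac1{80}+\frac8{225}e^{-3/4}>0.
\end{split}
\]
By (\ref{eq:strip}), $\Lambda_r(z)<0$ for $z$ slightly greater than $2$.

\end{document}
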